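# Memory Lower Bounds for Time-Varying Linear Decimation of Gaussian Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the distortion in compressing a decimated Gaussian random walk can be lowered by a better decimator. We allow any linear device that emits one number per $M$ steps and stores $\ell$ real numbers, both on average. Its coefficients may vary arbitrarily in time but may not depend on the data. Fix $M\ge2$ and the coding rate $R$, and let $\Delta_\ell$ be the least excess distortion relative to unlimited memory. We show that $\Delta_\ell$ has exact order $\sqrt\ell\,e^{-2\pi\sqrt\ell}$ above a critical rate, and exact order $\sqrt\ell\,e^{-\pi\sqrt{6\ell}}$ at that rate. Below it, $\Delta_\ell$ decays exponentially. We determine the exponent for $M=2$. For $M\ge3$ we give bounds on it that agree asymptotically at both ends of the range of rates. The main contribution is a converse method that needs neither time invariance nor periodicity.

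## I. Introduction

Suppose that a Gaussian random walk $X_1,\dots,X_N$ must be reduced to $N/M$ real numbers before it reaches a rate-$R$ encoder. Murray, Kipnis and Goldsmith [1] found the least mean squared error (MSE), $D_{EC}(M,R)$, when these numbers are every $M$th value of the walk. No encoder improves on their formula, so any improvement must come from the decimator.

If arbitrary linear measurements are allowed, the best choice keeps the lowest frequencies. For stationary sources this limit, and the critical rate at which sampling stops costing anything, were found in [2]. The limit calls for an ideal lowpass filter and hence unbounded memory, whereas the decimator of [1] stores nothing. This paper studies the range between the two.

A time-invariant filter followed by decimation can be analyzed through its $M$ aliases [3], and the design of such filters has a long history [4], [5]. A general sampler has no aliases and no transfer function. It may sample irregularly, use many branches, or concentrate its memory and its outputs in part of the time axis. The closest lower bound we know of comes from physics. Franco-Rubio and Cirac [6] show that approximating the half-band lowpass subspace in dimension $N$, to fixed fidelity, needs a rank across cuts that is not $O(\log N)$. They obtain a finer scaling heuristically.

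Our main results, Theorems 4 and 5, bound the distortion of every nonadaptive linear sampler with average memory $\ell$. At and above the critical rate, time-invariant filters attain the least excess distortion to within a constant factor. Below it they attain the best exponent when $M=2$.

The filters come from classical rational approximation, where root-exponential convergence goes back to Newman [7]. The converse attaches a determinant to each set of frequencies and shows that memory limits how fast it can change when the set is rotated. The rotation is the twist of Lieb, Schultz and Mattis [8]. We combine it with determinantal measures [9] and the maximal-volume principle [10].

Sec. II defines the problem and Sec. III collects known facts. Sec. IV presents the main results, Sec. V interprets them, and Sec. VI concludes.

## II. Problem Formulation

Let $X_t=W_1+\dots+W_t$, with independent standard normal $W_i$. Fix an integer $M\ge2$ and let $N=Mn$. Rates are in nats per step of $X$, and $0<R\le\infty$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $M$ and $R$.

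### A. Linear Samplers with Memory

A *sampler* reads $X_1,\dots,X_N$ in order, starting from an empty state. After time $t$ it holds a state $\xi_t\in\mathbb R^{m_t}$. This state, and any numbers emitted at time $t$, are linear functions of $(\xi_{t-1},X_t)$. The coefficients are deterministic and may depend on $t$ and $N$.

The sampler may emit at most $n$ numbers in total. It has *memory* $\ell$, a nonnegative integer, if $\sum_t m_t\le N\ell$.

Uniform and nonuniform decimation have memory $0$. Any $n$ linear measurements on windows of mean length at most $M\ell+1$ have memory $\ell$, since each open window needs one accumulator.

### B. Excess Distortion

The encoder maps the emitted numbers to one of at most $e^{NR}$ messages. For $R=\infty$ it forwards them unchanged. Define
$$D_\ell(M,R)=\liminf_{N\to\infty}\ \inf\ \frac1N\sum_{t=1}^N\mathbb E(X_t-\widehat X_t)^2,$$
where the infimum is over samplers with memory $\ell$, encoders and decoders. In particular, $D_0\le D_{EC}$.

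Put $S(\omega)=(2\sin(\omega/2))^{-2}$ and $\nu=\pi/M$. Define the water level $\theta$ and the distortion $D^*$ by
$$R=\frac1{2\pi}\int_0^\nu\ln^+\frac{S}{\theta}\,d\omega,\qquad D^*=\frac1\pi\int_0^\nu\min\{\theta,S\}\,d\omega+\frac1\pi\int_\nu^\pi S\,d\omega,$$
with $\theta=0$ for $R=\infty$. This is the limit of [2], written for the walk. We study
$$\Delta_\ell=D_\ell(M,R)-D^*.$$

The *critical rate* $R_c$ is the rate at which $\theta=S(\nu)$. For $R\le R_c$, $D^*$ equals the distortion-rate function of the undecimated walk [11].

## III. Background

Write $X=LW$, where $L$ is the lower triangular matrix of ones, and let $\Sigma=L^TL$. The eigenvalues of $\Sigma$ are [11]
$$\lambda_k=S(\omega_k),\qquad \omega_k=\frac{(2k-1)\pi}{2N+1},\qquad 1\le k\le N.$$
Note that $\omega_k<\nu$ exactly when $k\le n$.

Each emitted number is a linear functional of $W$. Let $\mathcal V\subset\mathbb R^N$ be the span of these functionals, $d\le n$ its dimension, and $P$ the orthogonal projection onto it. The conditional mean of $X$ is $\widetilde X=LPW$. Its covariance has the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $P\Sigma P$. By the estimate-and-compress decomposition [12] and Kolmogorov's formula [13], the total squared error of any code is at least
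$$\operatorname{tr}\Sigma-\sup\Big\{\sum_k\mu_k(1-e^{-2r_k}):\ r_k\ge0,\ \sum_kr_k\le NR\Big\}.\tag{1}$$

We use two results on the products $B(x)=\prod_{j=1}^m\frac{x-a_j}{x+a_j}$ with $a_j\in(0,1]$.

*Ganelius's lemma* [14, Thm. 2.6]. For $0<\beta<1$ there is a constant $C_\beta$ such that, for every $m$, some choice of the $a_j$ gives
$$x^\beta|B(x)|\le C_\beta e^{-\pi\sqrt{\beta m}},\qquad 0\le x\le1.\tag{2}$$

*Zolotarev's bound* [15, Sec. 3]. Let $K(k)=\int_0^{\pi/2}(1-k^2\sin^2s)^{-1/2}ds$ and $k'=\sqrt{1-k^2}$. For $0<k<1$ and every $m$, some choice of the $a_j$ gives
$$B(x)^2\le4e^{-2\pi mK(k)/K(k')},\qquad k\le x\le1.\tag{3}$$

## IV. Distortion under a Memory Constraint

### A. Time-Invariant Filters

Write $\omega^{(l)}=\omega+2l\nu$ for the aliases of $\omega$.

**Lemma 1.** *Let $H$ be a real polynomial of degree at most $M\ell$ with $H(1)\ne0$. Filtering by $H$ and decimating by $M$ gives*
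$$\Delta_\ell\le C\int_0^\nu\Big(1-\frac\theta{S(\omega)}\Big)_+\sum_{l=1}^{M-1}\Big(1-\frac{S(\omega^{(l)})}{S(\omega)}\Big)\left|\frac{H(e^{i\omega^{(l)}})}{H(e^{i\omega})}\right|^2d\omega.\tag{4}$$

The proof is in Appendix A.

To build $H$ from $B$, let $m=\lfloor\ell/2\rfloor$, choose $\omega_*\in(0,2\nu)$, and put
$$x(\omega)=\frac{\cos\omega_*-\cos\omega}{1-\cos\omega_*\cos\omega}=\frac{\tan^2(\omega/2)-\tan^2(\omega_*/2)}{\tan^2(\omega/2)+\tan^2(\omega_*/2)}.$$
Clearing denominators gives $B(x(\omega))=Q_1(e^{i\omega})/Q_2(e^{i\omega})$, with real polynomials of degree at most $2m$. Following the polyphase construction of [16], set
$$H(z)=Q_1(z)\prod_{l=1}^{M-1}Q_2(e^{2il\nu}z).$$
This polynomial is real, has degree at most $M\ell$, and is nonzero at $1$. When $x(\omega)<0$ and $x(\omega^{(l)})>0$ for $1\le l<M$, the identity $B(-x)=1/B(x)$ gives
$$\big|H(e^{i\omega^{(l)}})/H(e^{i\omega})\big|=\big|B(x(\omega^{(l)}))\,B(-x(\omega))\big|.\tag{5}$$

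### B. General Samplers

Let $e_\omega=N^{-1/2}(e^{i\omega t})_{t=1}^N$. Define the *leakage* of a sampler by
$$h(\omega)=\|(I-P)e_\omega\|^2.$$
It is an even trigonometric polynomial with values in $[0,1]$ and mean $1-d/N$. For each real $\tau$, the grid $G_\tau=\{\tau+2\pi j/N\}$, taken modulo $2\pi$, indexes an orthonormal basis $\{e_\omega\}$.

Small excess distortion forces small leakage. Put
$$F(\lambda)=\int_0^\lambda(1-\theta/s)_+\,ds,\qquad \varphi(\omega)=\min\big\{1,\ [F(S(\omega))-F(S(\nu))]_+\big\}.$$

**Lemma 2.** *For every $\eta>\Delta_\ell$ there are arbitrarily large $N$ and samplers with memory $\ell$ such that*
$$\frac1N\sum_{\omega\in G_\tau}\varphi(\omega)h(\omega)\le\eta\quad\text{for all }\tau.$$
*In particular, $\Delta_\ell\ge0$.*

The proof is in Appendix B.

We next connect leakage to memory. Let the columns of $V$ and $V_\perp$ be orthonormal bases of $\mathcal V$ and $\mathcal V^\perp$. For a subset $A$ of a grid $G$, let $E_A$ have the columns $e_\omega$, $\omega\in A$. For $|A|=d$ define
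$$\psi(A)=|\det E_A^*V|^2=|\det E_{G\setminus A}^*V_\perp|^2.$$
The two expressions agree because they are complementary minors of a unitary matrix. Hadamard's inequality and the Cauchy–Binet formula give
$$\psi(A)\le\prod_{\omega\in G\setminus A}h(\omega),\qquad\sum_{A\subset G}\psi(A)=1,\qquad\sum_{A\subset G\setminus\{\omega\}}\psi(A)=h(\omega).\tag{6}$$

For $0<\varepsilon<1$, the Poisson kernel of radius $r=(1-\varepsilon)/(1+\varepsilon)$ is
$$p_\varepsilon(\tau)=\frac{\varepsilon}{\sin^2(\tau/2)+\varepsilon^2\cos^2(\tau/2)}.$$
Averages $\langle\cdot\rangle$ and convolutions use the measure $d\tau/2\pi$ on the circle. Let $\mathsf H$ be the binary entropy function.

**Lemma 3.** *For every $N$, every sampler with memory $\ell$, and every $A$ with $\psi(A)>0$,*
$$\ln\psi(A)\le2\varepsilon N(\ell+1)+\frac1{2\pi}\int_{-\pi}^\pi p_\varepsilon(\tau)\ln\psi(A+\tau)\,d\tau.\tag{7}$$
*Consequently,*
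$$\big\langle(p_\varepsilon*h)\ln(1/h)\big\rangle\le2\varepsilon(\ell+1)+\langle\mathsf H(h)\rangle.\tag{8}$$

*Proof.* Fix $1\le t<N$. The outputs up to time $t$ span a space $\mathcal V^-$ supported on $[1,t]$. Later outputs depend on $W_1,\dots,W_t$ only through $(\xi_t,X_t)$. Their span therefore has a subspace $\mathcal V^+$, of codimension at most $m_t+1$, supported on $(t,N]$. Hence
$$d-\dim\mathcal V^--\dim\mathcal V^+\le m_t+1.$$

Suppose the minor of $V$ on a set $I$ of $d$ rows is nonzero. Then restriction to $I$ is injective on $\mathcal V$, so
$$\dim\mathcal V^+\le|I\cap(t,N]|\le d-\dim\mathcal V^-.$$
Now $\sum_{s\in I}s=\sum_{t=0}^{N-1}|I\cap(t,N]|$. Over all such $I$, these sums lie in an interval of length $N(\ell+1)$.

Rotating $A$ by $\tau$ multiplies the term $I$ in the Cauchy–Binet expansion of $\det E_A^*V$ by $\exp(-i\tau\sum_{s\in I}s)$. Thus $\psi(A+\tau)=|Q(e^{i\tau})|^2$ for a polynomial $Q$ of degree at most $N(\ell+1)$.

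On the circle, $|Q|$ is a constant times at most $N(\ell+1)$ factors $|1-\zeta e^{i\tau}|$ with $|\zeta|\le1$. The Poisson average of the logarithm of such a factor is $\ln|1-r\zeta|$. Moreover,
$$(1+r)|1-\zeta|\le|1-r\zeta|+|r-\zeta|\le2|1-r\zeta|.$$
Since $2/(1+r)=1+\varepsilon$, summing over the factors proves (7).

For (8), bound $\psi(A+\tau)$ in (7) using (6), and draw $A\subset G$ with probability $\psi(A)$. The mean of $-\ln\psi(A)$ is the entropy of $A$, which is at most $\sum_G\mathsf H(h)$ by subadditivity. Therefore
$$\sum_{G}h\cdot\big(p_\varepsilon*\ln(1/h)\big)\le2\varepsilon N(\ell+1)+\sum_G\mathsf H(h).$$
Average over the offset of $G$ and use the symmetry of $p_\varepsilon$. ∎

### C. At and Above the Critical Rate

**Theorem 4.** *Let $\alpha=2$ if $R_c<R\le\infty$, and $\alpha=3$ if $R=R_c$. For all $\ell\ge1$,*
$$c\sqrt\ell\,e^{-\pi\sqrt{2\alpha\ell}}\ \le\ \Delta_\ell\ \le\ C\sqrt\ell\,e^{-\pi\sqrt{2\alpha\ell}}.$$
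*The upper bound is attained by a time-invariant filter with at most $M\ell+1$ taps.*

*Proof.* Since $\Delta_\ell$ is finite and nonincreasing, it suffices to treat large $\ell$. Write $q=\nu-\omega$ for $\omega\in(0,\nu)$.

*Upper bound.* Take $\omega_*=\nu$, and take $B$ from (2) with $\beta=\alpha/4$. Each alias, reduced to $[-\pi,\pi]$, has modulus $\nu+q'$ for some $q'\ge q$. We have $-x(\omega)\ge cq$ and $x(\omega^{(l)})\ge cq'$.

Put $\eta=e^{-\pi\sqrt{2\alpha\ell}}$. By (5), the three factors in (4) are at most
$$Cq^{\alpha-2},\qquad Cq',\qquad\min\{1,\,C\eta\,(qq')^{-\alpha/2}\}.$$
Their product is at most $C\min\{1,\eta/q\}$, whose integral is $O(\eta\sqrt\ell)$.

*Lower bound.* Here $\varphi(\nu-q)\ge cq^{\alpha-1}$. Take any $\eta>\Delta_\ell$. Averaging Lemma 2 over $\tau$ gives a sampler with
$$\int_0^\nu q^{\alpha-1}h(\nu-q)\,dq\le\varepsilon^\alpha,\qquad\text{where }\varepsilon^\alpha:=C\eta.\tag{9}$$
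Put $T=\ln(1/\varepsilon)$. We may assume $T\ge\sqrt\ell$, since otherwise $\eta$ already exceeds the claimed bound. Appendix C derives from (8) and (9) that
$$\tfrac\alpha2T^2+T\ln T\le\pi^2\ell+CT.\tag{10}$$
Multiply by $2\alpha$ and use $(\ln T)^2=O(T)$. This gives $(\alpha T+\ln T-C)^2\le2\alpha\pi^2\ell$ with a larger $C$. Hence $\varepsilon^\alpha\ge cTe^{-\pi\sqrt{2\alpha\ell}}$. Let $\eta\downarrow\Delta_\ell$. ∎

### D. Below the Critical Rate

For $R<R_c$, define $\omega_0\in(0,\nu)$ by $S(\omega_0)=\theta$. Let $\underline E$ and $\overline E$ be the lower and upper limits of $-\ell^{-1}\ln\Delta_\ell$ as $\ell\to\infty$. For $\sigma\in(\omega_0,\pi]$ put
$$w(\omega)=\left|\frac{\cos\omega-\cos\sigma}{\cos\omega-\cos\omega_0}\right|^{1/2},\qquad I_\sigma=\int_0^{\omega_0}w\,d\omega,\qquad J_\sigma=\int_{\omega_0}^\sigma w\,d\omega.$$

**Theorem 5.** *Let $0<R<R_c$ and $k=\sin(\nu-\omega_0)/\sin\nu$. For every $\sigma$ with $I_\sigma>\nu$, which includes $\sigma=\pi$,*
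$$2\pi\frac{K(k)}{K(k')}\le\underline E\le\overline E\le\frac{\pi J_\sigma}{I_\sigma-\nu}.\tag{11}$$
*For $M=2$ the bounds meet, and*
$$\lim_{\ell\to\infty}-\frac1\ell\ln\Delta_\ell=2\pi\,\frac{K(\cos\omega_0)}{K(\sin\omega_0)}.$$

*Proof.* *Achievability.* Choose $\omega_*$ so that $\tan^2(\omega_*/2)=\tan(\omega_0/2)\tan(\nu-\omega_0/2)$. Only $\omega\le\omega_0$ contributes to (4), and there $x(\omega)\le-k$ and $x(\omega^{(l)})\ge k$. Now (3) and (5) give the first inequality.

*A potential.* On the unit disc let
$$\Phi(z)=\left(\frac{z+z^{-1}-2\cos\sigma}{z+z^{-1}-2\cos\omega_0}\right)^{1/2}.$$
The fraction avoids $(-\infty,0]$, so the principal root is analytic, with $\operatorname{Re}\Phi>0$ and $\Phi(0)=1$. On the upper half circle, $\Phi=iw$ for $\omega_0<\omega<\sigma$, and $\Phi=w$ elsewhere. It is unbounded only at $e^{\pm i\omega_0}$, where it has inverse square root singularities. The mean value property thus gives
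$$I_\sigma+\int_\sigma^\pi w\,d\omega=\pi.\tag{12}$$
In particular, $I_\pi=\pi>\nu$.

The harmonic function $\operatorname{Re}\int_0^z(\Phi(\zeta)-1)\,d\zeta/\zeta$ is continuous on the closed disc, and its angular derivative is $-\operatorname{Im}\Phi$. Let $v(\omega)$ be its boundary function, shifted so that $v(\pi)=0$. Then $v$ is even and $0\le v\le J_\sigma$. Also
$$v-p_\varepsilon*v=(\kappa_r-1)\ln\frac1r,\qquad\kappa_r(\omega)=\frac1{\ln(1/r)}\int_r^1\operatorname{Re}\Phi(se^{i\omega})\,\frac{ds}s.\tag{13}$$
The function $\kappa_r$ is continuous and nonnegative. As $r\to1$, it tends to $w$ locally uniformly on $(-\omega_0,\omega_0)$.

*Converse.* Fix $0<\gamma<\overline E$, $0<\omega'<\omega_0$ and $\varepsilon$. Along a subsequence of $\ell$, Lemma 2 supplies samplers with $N\to\infty$ and
$$\frac{e^{\gamma\ell}}N\sum_{\omega\in G_\tau,\ |\omega|\le\omega'}h(\omega)\longrightarrow0\quad\text{uniformly in }\tau,\tag{14}$$
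because $\varphi$ is bounded away from zero on $[-\omega',\omega']$.

Put $u=\gamma\ell v/J_\sigma$, so that $0\le u\le\gamma\ell$. Among all $d$-subsets of all grids, choose $A\subset G$ to maximize
$$\psi(A)\exp\Big(-\sum_{\omega\in A}u(\omega)\Big).$$
The maximum exists by compactness and is positive. We compare $A$ with two kinds of competitor.

First, let $Z$ be the set of points of $G\cap[-\omega',\omega']$ missing from $A$. By exchanging points of $Z$ for points of $A$, Appendix D shows that
$$\Big(\frac{|Z|}N\Big)^2\le\frac{e^{\gamma\ell+1}}N\sum_{\omega\in Z}h(\omega).\tag{15}$$
By (14), $|Z|=o(N)$.

Second, comparison with the rotated set $A+\tau$ gives
$$\ln\psi(A+\tau)\le\ln\psi(A)+\sum_{\omega\in A}[u(\omega+\tau)-u(\omega)].$$
Substituting in (7) yields $\sum_A(u-p_\varepsilon*u)\le2\varepsilon N(\ell+1)$. Now use (13), $2\varepsilon\le\ln(1/r)$ and $|A|\le N/M$:
$$\frac{\gamma\ell}{J_\sigma}\Big(\frac1N\sum_{\omega\in A}\kappa_r(\omega)-\frac1M\Big)\le\ell+1.$$
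Drop the points outside $[-\omega',\omega']$ and let $\ell\to\infty$. Then let $r\to1$ and $\omega'\to\omega_0$. The result is $\gamma(I_\sigma-\nu)\le\pi J_\sigma$, which proves (11).

*The case $M=2$.* Here $k=\cos\omega_0$. Take $\sigma=\pi-\omega_0$, so that $w(\pi-\omega)=1/w(\omega)$. By (12),
$$I_\sigma-\frac\pi2=\frac12\int_0^{\omega_0}\Big(w-\frac1w\Big)d\omega=\int_0^{\omega_0}\frac{k\,d\omega}{\sqrt{\cos^2\omega-k^2}}=kK(k').$$
Likewise $J_\sigma=\int_{\omega_0}^{\pi/2}(w+1/w)\,d\omega=2kK(k)$. The two sides of (11) therefore coincide. ∎

## V. Analysis and Interpretations

### A. Low-Rate and Near-Critical Characterizations

For $M\ge3$ we have not determined the exponent below $R_c$. Its leading term is nevertheless determined at both ends of that range.

**Proposition 6.** *Fix $M\ge2$, and let $E$ be either $\underline E$ or $\overline E$.*

*(i) As $R\to0$, $\ E=\frac{2M}{M-1}\ln\frac1R+O(1)$, with a constant depending only on $M$.*

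*(ii) As $R\uparrow R_c$, $\ E=(\pi^2+o(1))\big/\ln\frac1{R_c-R}$.*

The proof is in Appendix E.

### B. Discussion

At $R=\infty$ the distortion in [1] is $(M-M^{-1})/6$, while $D^*=\cot(\pi/2M)/(2\pi)$. For large $M$, memory can therefore remove a fraction $1-6/\pi^2\approx39\%$ of the error.

The first stored number can be worth a great deal. For $M=2$, plain decimation gives $1/4$ and the limit is $1/(2\pi)\approx0.159$. By (16) below, the filter $(1+z)^2$, which has memory one, already attains
$$\frac1\pi\int_0^{\pi/2}\frac{1-\frac12\sin^2\omega}{4-3\sin^2\omega}\,d\omega=\frac16.$$

The cost of the remainder depends on the coding rate. As $\delta\to0$, the least memory giving excess distortion $\delta$ is asymptotic to $\ln^2(1/\delta)/(4\pi^2)$ above $R_c$. It is two thirds of that at $R_c$, and only of order $\ln(1/\delta)$ below $R_c$.

## VI. Conclusions

We have bounded how far any nonadaptive linear sampler with a given memory can improve on plain decimation of a Gaussian random walk. At and above the critical rate, irregular sampling, multiple branches and time sharing together reduce the excess distortion of the best single filter by at most a constant factor. Below that rate, for $M=2$, they do not improve its exponent. The exact exponent for $M\ge3$ remains open, as do nonlinear and data-dependent samplers.

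## Appendix

### A. Proof of Lemma 1

Normalize $H(z)=\sum b_sz^s$ so that $H(1)=1$. Emit $Y_j=\sum_sb_sX_{jM-s}$ for $1\le j\le n$, with $X_t=0$ for $t\le0$. At most $\ell$ partial sums are open at any time. Until (16), constants may depend on $H$.

*Eigenvalues.* Each $X_t-Y_{\lceil t/M\rceil}$ is a combination, with bounded coefficients, of the $W_s$ with $|s-t|\le C$. The covariance of $X-\widetilde X$ therefore has bounded norm. Weyl's inequality gives $0\le\lambda_k-\mu_k\le C$.

The differences $Y_j-Y_{j-1}$ arise from filtering $W$ by $H(z)(1+z+\dots+z^{M-1})$. Read the time indices modulo $N$, and replace $\Sigma$ by the pseudoinverse of the cyclic second-difference matrix. These steps change boundedly many generators of $\mathcal V$, and they change $\Sigma$ by a matrix of bounded rank. Hence they change $P\Sigma P$ by a matrix of bounded rank.

A discrete Fourier transform in $j$ splits the cyclic generators into vectors supported on disjoint alias classes. On the class of $\omega$, the squared entries are proportional to $S(\omega^{(l)})|H(e^{i\omega^{(l)}})|^2$. With boundedly many exceptions, the nonzero cyclic eigenvalues are thus
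$$\widetilde S(\omega)=\frac{\sum_{l=0}^{M-1}S(\omega^{(l)})^2|H(e^{i\omega^{(l)}})|^2}{\sum_{l=0}^{M-1}S(\omega^{(l)})|H(e^{i\omega^{(l)}})|^2},\qquad\omega\in G_0\cap(-\nu,\nu].$$
By interlacing, $\mu_k\to\widetilde S^{\downarrow}(\omega)$ as $\pi k/N\to\omega$, where $\widetilde S^\downarrow$ is the decreasing rearrangement on $(0,\nu)$.

*Coding.* We claim that $\widetilde X$ can be coded at rate $R$ with total error $\sum_{k\le n}\mu_k\min\{1,\theta/\lambda_k\}+o(N)$. This is trivial for $R=\infty$. Otherwise fix $\theta'>\theta$ and a small $\delta>0$, and use the Karhunen–Loève coefficients of $\widetilde X$, skipping those of zero variance.

For $k\le\delta N$, use a scalar quantizer with $\lceil\sqrt{\lambda_k}\rceil$ levels. Each has error $O(1)$. Together they use $O(N\delta\ln(1/\delta))$ nats, since $\lambda_k\le CN^2/k^2$.

Split the other indices into runs of length about $\delta^2N$. Within a run, $\lambda_k$ varies by a factor $1+O(\delta)$. Scale its coefficients to unit variance and apply an asymptotically optimal Gaussian code, at the least value of $\frac12\ln^+(\lambda_k/\theta')$ in the run. A random permutation equalizes the coordinate errors, so some fixed permutation does at least as well for their weighted sum.

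For small $\delta$ the total rate is below $R$. Letting $N\to\infty$, $\delta\to0$ and $\theta'\to\theta$ proves the claim.

Adding the estimation error $\operatorname{tr}\Sigma-\sum_k\mu_k$ gives a total error of
$$ND^*+\sum_{k\le n}(\lambda_k-\mu_k)(1-\theta/\lambda_k)_++o(N).$$
Bounded convergence and the rearrangement inequality now give
$$\Delta_\ell\le\frac1\pi\int_0^\nu(1-\theta/S)_+(S-\widetilde S)\,d\omega.\tag{16}$$
The rearrangement inequality applies because the weight is nonincreasing and $\widetilde S^\downarrow=\widetilde S$ near the pole at $0$.

Finally, write $S-\widetilde S$ over the denominator of $\widetilde S$, and keep only the term $l=0$ of that denominator. Since $S(\omega^{(l)})\le S(\nu)$ for $l\neq0$, (4) follows. ∎

### B. Proof of Lemma 2

We have $\mu(1-e^{-2r})\le F(\mu)+2\theta r$ for $r\ge0$. By (1), the total error is at least $\operatorname{tr}\Sigma-\sum_kF(\mu_k)-2\theta NR$. The last term is omitted when $R=\infty$.

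Let $y_k$ be the unit eigenvectors of $\Sigma$, and put $h_k=\|(I-P)y_k\|^2$. Since $F$ is convex and $F(0)=0$, Jensen's inequality gives
$$\sum_kF(\mu_k)\le\operatorname{tr}PF(\Sigma)=\sum_kF(\lambda_k)(1-h_k).$$
Since $d\le n$, we have $\sum_{k>n}(1-h_k)\le\sum_{k\le n}h_k$. Also $F(\lambda_k)\le F(S(\nu))$ for $k>n$. The total error is therefore at least
$$\Big[\operatorname{tr}\Sigma-\sum_{k\le n}F(\lambda_k)-2\theta NR\Big]+\sum_k\varphi(\omega_k)h_k.$$
The bracket is $ND^*+o(N)$, because $\lambda-F(\lambda)=\min\{\theta,\lambda\}+\theta\ln^+(\lambda/\theta)$.

It remains to show that $\sum_k\varphi(\omega_k)h_k=\sum_{G_\tau}\varphi h+o(N)$, uniformly in $P$ and $\tau$. The matrices $\Sigma^{-1}$ and $\sum_{G_\tau}(2-2\cos\omega)e_\omega e_\omega^*$ have norm at most $4$ and differ only in corner entries. Any fixed polynomial in them thus differs by a matrix of bounded rank and norm. Taking traces against $I-P$ proves the assertion for polynomials in $\cos\omega$. Uniform approximation extends it to the continuous even function $\varphi$. ∎

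### C. Proof of (10)

Splitting (9) at $q=\varepsilon$ gives $\int_0^\nu h\le2\varepsilon$. Since $\int_0^\pi(1-h)=\pi d/N\le\nu$, we also have $\int_\nu^\pi(1-h)\le2\varepsilon$. Concavity and symmetry of $\mathsf H$ then give
$$\langle\mathsf H(h)\rangle\le\mathsf H(4\varepsilon/\pi)\le C\varepsilon T.$$

For $\omega=\nu-q$ and $q\le\tau\le\pi$, the point $\omega+\tau$ lies in $[\nu,2\pi-\nu]$. On that interval $1-h$ has integral at most $4\varepsilon$. Since $p_\varepsilon$ decreases on $[0,\pi]$,
$$(p_\varepsilon*h)(\nu-q)\ge\frac1{2\pi}\int_{q+4\varepsilon}^\pi p_\varepsilon\,d\tau=\frac1\pi\arctan\Big(\varepsilon\cot\frac{q+4\varepsilon}2\Big)\ge\frac{2\varepsilon}{\pi q}\Big(1-\frac{6\varepsilon}q-\frac q2\Big).$$
The last step uses $\arctan y\ge y-y^2$ and $2/y-1\le\cot(y/2)\le2/y$.

Put $q=e^{-t}$, and call the final bracket $\chi(t)$. Restrict $t$ to $\mathcal T=[t_0,T-t_0]$, where $t_0=\max\{3,\ln(1/\nu)\}$. There $0\le\chi\le1$, and $\int_{\mathcal T}(1-\chi)\,dt=O(1)$. The integrand in (8) is even and nonnegative, so
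$$\frac{2\varepsilon}{\pi^2}\int_{\mathcal T}\chi(t)\ln\frac1{h(\nu-e^{-t})}\,dt\le2\varepsilon\ell+C\varepsilon T.$$

Let $g(t)=(q/\varepsilon)^\alpha h(\nu-q)$. By (9), $\int_{\mathcal T}g\,dt\le1$. Since $\ln(Tg)\le Tg$,
$$\ln(1/h)=\alpha(T-t)-\ln g\ge\alpha(T-t)+\ln T-Tg.$$
The integral of the right side against $\chi$ is at least $\frac\alpha2T^2+T\ln T-CT$. This proves (10). ∎

### D. Proof of (15)

Assume $Z$ is nonempty. Let $U=E_G^*V_\perp$, with subscripts selecting rows. Its columns are orthonormal, and row $\omega$ has squared norm $h(\omega)$.

Let $\Xi$ consist of the columns of $(U_{G\setminus A})^{-1}$ indexed by $Z$, and put $\Gamma=U\Xi$. Then $\Gamma_Z$ is the identity, and $\Gamma$ vanishes on the other rows of $G\setminus A$. For $Z'\subset A\cup Z$ with $|Z'|=|Z|$,
$$|\det\Gamma_{Z'}|^2=\frac{\psi((A\cup Z)\setminus Z')}{\psi(A)}\le e^{\gamma\ell|Z|}.$$
The inequality follows from the maximality of $A$ and $0\le u\le\gamma\ell$. All other maximal minors of $\Gamma$ vanish. By Cauchy–Binet,
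$$\det\Xi^*\Xi=\det\Gamma^*\Gamma\le\binom N{|Z|}e^{\gamma\ell|Z|}\le\Big(\frac{e^{\gamma\ell+1}N}{|Z|}\Big)^{|Z|}.$$
The Cauchy–Schwarz and arithmetic–geometric mean inequalities give
$$1=|\det U_Z\Xi|^2\le\det(U_ZU_Z^*)\det\Xi^*\Xi\le\Big(\frac1{|Z|}\sum_{\omega\in Z}h(\omega)\Big)^{|Z|}\det\Xi^*\Xi.$$
Combining the two displays and taking the $|Z|$th root proves (15). ∎

### E. Proof of Proposition 6

Constants here depend only on $M$. Below $R_c$ we have $dR/d\omega_0=(\omega_0/2\pi)\cot(\omega_0/2)$. Thus $R$ is comparable to $\omega_0$, and $R_c-R$ is comparable to $\delta=\nu-\omega_0$.

(i) Take $\sigma=\pi$ in (11). Then $I_\pi=\pi$ and $J_\pi=2\operatorname{arcosh}(1/\sin(\omega_0/2))$, which gives the upper bound.

For the lower bound, apply Lemma 1 to Hogenauer's filter [17], $H=(1+z+\dots+z^{M-1})^m$, with $m=\lfloor M\ell/(M-1)\rfloor$. For $\omega\le\omega_0$ its alias ratio is $|\sin(\omega/2)/\sin(\omega^{(l)}/2)|^m\le(C\omega_0)^m$.

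(ii) As $\delta\to0$, $K(k)\to\pi/2$ and $K(k')=\ln(1/\delta)+O(1)$. This gives the lower bound.

For the upper bound take $\sigma=\nu$. For $0<s<\omega_0$,
$$w(\omega_0-s)^2=1+\frac\delta s\,\big(1+O(s+\delta)\big).$$
Hence $I_\nu-\nu=\frac\delta2\ln\frac1\delta+O(\delta)$. Also
$$J_\nu=(1+o(1))\int_0^\delta\sqrt{\frac{\delta-s}s}\,ds=(1+o(1))\frac{\pi\delta}2.$$
Substituting these two estimates in (11) completes the proof. ∎
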